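# How Fast Can Gaussian Sketching Minimize a Quadratic on a Low-Dimensional Subspace?

Claude

*Autonomous unpublished manuscript*

## Abstract

Wang et al. (2024) proposed GSGD, a method that sees the gradient only through Gaussian sketches, and argued that it speeds up when the regularizer confines the iterates to an $r$-dimensional affine subspace of $\mathbb R^d$. We determine how far this speed-up can go when the smooth part is a quadratic with condition number $\kappa$, all queries lie in the subspace, and $r\le d^{1/3}$. Up to logarithmic factors in $d$ and the accuracy, the optimal number of sketches is
$$d\cdot\min\{r,\ 1+(r\kappa/d)^{1/4}\}.$$
The lower bound holds for every $r\le d/2$ and every randomized algorithm that queries in the subspace, even if the answers are exact and all sketch directions are announced in advance. The matching algorithm learns a preconditioner from the variance of the sketches and allows any known convex regularizer on the subspace. In this setting the optimal dependence on $\kappa$ is therefore a fourth root, rather than the square root given by acceleration.

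## 1. Introduction

Gradient sketching methods solve the composite problem
$$\min_{z\in\mathbb R^d}F(z)\overset{def}{=}f(z)+\varphi(z)\tag{1}$$
from random linear measurements of $\nabla f$. In the Gaussian model, an oracle draws $w\sim N(0,\mathbf I_d)$ and returns $w$ together with $w^\top\nabla f(z)$. The algorithm chooses the point $z$, but not the direction $w$.

Suppose that $\varphi$ is infinite outside an affine subspace of dimension $r\ll d$. Only $r$ components of the gradient matter, yet each sketch mixes them with the other $d-r$. For this setting Wang et al. (2024) state that GSGD needs $\mathcal O(r\kappa\log\frac1\varepsilon)$ sketches, and they test it on quadratics. This leads to our question: what is the smallest number of sketches with which any method can solve such problems?

A natural guess is the accelerated rate $d+\sqrt{dr\kappa}$. For quadratics on a low-dimensional subspace, the answer can be polynomially smaller. The irrelevant components of the gradient act as noise. By convexity, a step can change them substantially only if the function is strongly curved along that step. The noise level thus reveals curvature and can serve as a preconditioner. Our main result is a lower bound showing that, in this setting, no further polynomial gain is possible.

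### 1.1. Literature Review

SEGA (Hanzely et al., 2018) introduced variance reduction for sketched gradients. Hanzely et al. (2020) showed that such methods benefit from subspace constraints, and accelerated them. With uniform coordinate sketches and a projection matrix of constant diagonal, their ASVRCD needs $\mathcal O((d+\sqrt{dr\kappa})\log\frac1\varepsilon)$ iterations. For unconstrained quadratics with Hessian $\mathbf M\succeq\mu\mathbf I$, Yue et al. (2023) reach $\tilde{\mathcal O}(\mathrm{tr}(\mathbf M^{1/2})/\sqrt\mu)$ with Gaussian directions. Omiya et al. (2026) study accelerated random subspace methods under matrix smoothness.

Lower bounds for quadratics are known for full gradients (Braverman et al., 2020; Dereziński et al., 2026; Shamir, 2026). Function-value oracles are studied by Wu et al. (2026) and Dorn et al. (2026). Such bounds cannot capture the role of $d$ in our problem, because $r+1$ gradients or $\mathcal O(r^2)$ function values determine a quadratic on the subspace.

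The closest rate in the literature is $n+n^{3/4}\sqrt{\kappa}$ for strongly convex sums of $n$ nonconvex functions (Shalev-Shwartz, 2016; Allen-Zhu, 2018). Zhou & Gu (2019) prove it optimal for linear-span algorithms with component gradients. Once our preconditioner is available, our upper bound follows this line of work, combining proximal SVRG (Xiao & Zhang, 2014) with an accelerated proximal point loop (Lin et al., 2015; Frostig et al., 2015). Refining a spectral overestimate by repeated halving is familiar from sparsification (Kapralov et al., 2014).

Our lower bound borrows two ideas. The use of nearly singular random positive definite matrices comes from Braverman et al. (2020). Lemma A.4 is a one-sided variant of radial isotropic position (Barthe, 1998; Forster, 2002).

Let
$$\Lambda\overset{def}{=}\min\{r,\ 1+(r\kappa/d)^{1/4}\}.$$
For quadratic $f$ and queries in the subspace, our contributions are the following.

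- For $r\le d/2$, every algorithm needs $\Omega(d\Lambda/\log^2d)$ sketches to halve the expected error. The main tool bounds the information in exact sketches simultaneously for all choices of query points.
- A preconditioned variant of GSGD needs $\tilde{\mathcal O}(d\Lambda+r^3)$ sketches. This is optimal up to logarithms when $r\le d^{1/3}$.
- The dimension-free rate stated by Wang et al. (2024) requires an additive term of order $d$, for GSGD and for every other algorithm in the model.
- A subspace constraint can force $\tilde\Omega(d^{6/5})$ sketches on Hessians for which the known unconstrained rate is $\tilde{\mathcal O}(d)$.

## 2. Notation and Assumptions

We write $\|x\|_{\mathbf P}^2=x^\top\mathbf Px$. For matrices, $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ are the operator, Frobenius and nuclear norms, and $\langle\cdot,\cdot\rangle$ is the Frobenius inner product. The letters $c,C$ denote positive universal constants that may change from line to line. Throughout, $d\ge2$ and $0<\varepsilon\le1/2$.

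**Assumption 2.1.** The smooth part is $f(z)=\frac12z^\top\mathbf Mz-b^\top z$, where $\mu\mathbf I\preceq\mathbf M\preceq L\mathbf I$ and $\mu>0$. We set $\kappa=L/\mu$.

**Assumption 2.2** (Hanzely et al., 2020). The regularizer $\varphi$ is closed and convex, finite at the starting point $z_0$, and infinite outside $\mathcal X=z_0+\mathrm{Range}(\mathbf W)$. Here $\mathbf W$ is an orthogonal projection with $\mathrm{tr}(\mathbf W)=r\ge1$.

**Definition 2.3.** A *sketching algorithm* with budget $N$ knows $\mu,L,\mathbf W,z_0,\varphi$ and receives independent vectors $w_1,\dots,w_N\sim N(0,\mathbf I_d)$. At step $t$ it chooses $z_t\in\mathcal X$ and learns $w_t^\top\nabla f(z_t)$. It then outputs $\hat z\in\mathcal X$. Each choice may be any measurable function of all $N$ directions, the earlier answers and private randomness.

Let $N^*(\varepsilon)$ be the least budget with which an algorithm guarantees
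$$\mathbb E[F(\hat z)]-F^*\le\varepsilon\,(F(z_0)-F^*)\tag{2}$$
on all problems satisfying Assumptions 2.1 and 2.2, where $F^*=\min F$.

Only sketches are counted. GSGD fits this definition because its proximal steps stay in $\mathcal X$. Note that $d$ sketches at one point almost surely determine the full gradient there.

Write $\mathbf W=\mathbf U\mathbf U^\top$ with $\mathbf U^\top\mathbf U=\mathbf I_r$. For $x\in\mathbb R^r$, let $\bar f(x)=f(z_0+\mathbf Ux)$, and define $\bar\varphi$ and $\bar F$ in the same way.

## 3. The Variance-Preconditioned Sketching Algorithm

We first describe the algorithm. We then view sketches as linear measurements of the Hessian and introduce the hard instance.

### 3.1. Algorithm Description

Define
$$\mathbf H=\mathbf U^\top\mathbf M\mathbf U,\qquad \mathbf Q=\mathbf U^\top\mathbf M^2\mathbf U,\qquad \mathbf S=\mathbf Q/L+\mu\mathbf I .$$
The matrix $\mathbf H$ is the Hessian of $\bar f$. The matrix $\mathbf Q$ is the variance of a sketch:
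$$a(x)\overset{def}{=}w^\top\big(\nabla f(z_0+\mathbf Ux)-\nabla f(z_0)\big)\sim N(0,x^\top\mathbf Qx).$$
Hence $a(x)^2/L+\mu\|x\|^2$ estimates $x^\top\mathbf Sx$ with a relative error that does not depend on $d$. Since $\mathbf H^2\preceq\mathbf Q\preceq L\mathbf H$ and $\mathbf H\succeq\mu\mathbf I$, we have
$$\tfrac12\mathbf S\preceq\mathbf H\preceq\tfrac{\sqrt\kappa}{2}\big(\mathbf H^2/L+\mu\mathbf I\big)\preceq\tfrac{\sqrt\kappa}{2}\mathbf S.\tag{3}$$
The algorithm learns a matrix $\mathbf P$ within a constant factor of $\mathbf S$ and then works in the $\mathbf P$-norm. Its parameters are
$$\sigma=\max\{1,\sqrt{r\kappa/d}\},\qquad\theta=\frac1{2\sqrt\sigma},\qquad\gamma=2304\,d\sigma,\qquad n=\frac{8\gamma}\sigma,$$
$$J=\lceil\log_2(16\sigma^{3/2})\rceil,\qquad K=\Big\lceil\frac2\theta\log\frac3\varepsilon\Big\rceil .$$

Let $F_y(x)=\bar F(x)+\frac\sigma2\|x-y\|_{\mathbf P}^2$. An *epoch* on $F_y$ from $x^0$ first recovers $h=\nabla f(z_0+\mathbf Ux^0)$ from $d$ sketches. For $t=0,\dots,n-1$ it then takes a fresh $w$ and sets
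$$g^t=\mathbf U^\top\big[h+ww^\top(\nabla f(z_0+\mathbf Ux^t)-h)\big],$$
$$x^{t+1}=\arg\min_x\Big\{\langle g^t,x\rangle+\bar\varphi(x)+\frac\sigma2\|x-y\|_{\mathbf P}^2+\frac\gamma2\|x-x^t\|_{\mathbf P}^2\Big\}.\tag{4}$$
It returns the average of $x^1,\dots,x^n$. The vector $g^t$ is the GSGD estimator with a frozen control variate.

> **Algorithm 1: Variance-Preconditioned GSGD**
>
> 1. Recover $\nabla f(z_0)$ and set $\tilde{\mathbf P}=2L\mathbf I_r$.
> 2. Repeat $\lceil\log_22\kappa\rceil$ times:
>    - For $i\le j$ and each sign, let $\alpha_{ij}^\pm$ be the mean of $n_0$ fresh samples of $a(x)^2/L+\mu\|x\|^2$ at $x=\tilde{\mathbf P}^{-1/2}(e_i\pm e_j)/2$.
>    - Set $\hat{\mathbf S}_{ij}=\hat{\mathbf S}_{ji}=\alpha^+_{ij}-\alpha^-_{ij}$ and $\tilde{\mathbf P}\leftarrow\tilde{\mathbf P}^{1/2}(\hat{\mathbf S}+\mathbf I/4)\tilde{\mathbf P}^{1/2}$. If $\tilde{\mathbf P}\not\succ0$, return $z_0$.
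> 3. Set $\mathbf P=\tilde{\mathbf P}/6$ and $x_0=\zeta_0=0$. For $k=0,\dots,K-1$:
>    - Set $y_k=x_k+\theta(1-\theta)(\zeta_k-x_k)$.
>    - Obtain $x_{k+1}$ by $J$ consecutive epochs on $F_{y_k}$, starting from $x_k$.
>    - Set $\zeta_{k+1}=x_k+(x_{k+1}-x_k)/\theta$.
> 4. Return whichever of $z_0+\mathbf Ux_K$ and $z_0$ has the smaller value of $F$.

The last comparison costs $d$ sketches, because $\bar f(x)-\bar f(0)=\frac12\langle\nabla\bar f(x)+\nabla\bar f(0),x\rangle$.

### 3.2. Linear Measurement View

For the lower bounds, $\varphi$ is the indicator function of $\mathcal X$. After a translation and a rotation, $z_0=0$ and $\mathcal X=\mathbb R^r\times\{0\}$. Put $m=d-r$ and split $w_t=(u_t,v_t)\in\mathbb R^r\times\mathbb R^m$.

Fix a block size $s\le r$, and let $p=\lfloor r/s\rfloor$ and $\rho=\sqrt{s/r}$. Let $\mathcal A$ be the space of symmetric $r\times r$ matrices of the form $\mathrm{diag}(\mathbf A_1,\dots,\mathbf A_p,0)$ with $s\times s$ blocks. Draw $\mathbf A\in\mathcal A$ with independent blocks from the density
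$$\pi_s(\mathbf A_i)\propto\det(\mathbf A_i)^4\,e^{-\|\mathbf A_i\|_F^2/2}\,\mathbf 1\{\mathbf A_i\succ0\}.\tag{5}$$
Independently, draw $\mathbf G\in\mathbb R^{m\times r}$ with standard Gaussian entries. The hard Hessian is
$$\mathbf M=\mu\mathbf I_d+\begin{pmatrix}\mathbf A+\mu\mathbf I&\rho\mathbf G^\top\\ \rho\mathbf G&\rho^2\mathbf G(\mathbf A+\mu\mathbf I)^{-1}\mathbf G^\top\end{pmatrix}.\tag{6}$$
The second term is positive semidefinite of rank $r$. We will take $\mu$ of order $s^{-3/2}$, which gives condition number $\mathcal O(s^4d/r)$ with high probability.

Suppose $b$ is known. Up to known terms, a sketch at $(x_t,0)$ is then a linear measurement of $Z=(\mathbf A,\mathbf G)\in\mathcal A\oplus\mathbb R^{m\times r}$:
$$\langle q_t,Z\rangle\overset{def}{=}u_t^\top\mathbf Ax_t+\rho\,v_t^\top\mathbf Gx_t.\tag{7}$$
The solution depends only on $\mathbf A$, and $\mathbf G$ masks it. Let $\Pi$ be the orthogonal projection onto $\mathrm{span}\{q_1,\dots,q_N\}$. We measure the exposed part of $\mathbf A$ by
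$$\ell\overset{def}{=}\sum_{\mathbf E}\|\Pi(\mathbf E,0)\|^2,\tag{8}$$
where $\mathbf E$ runs over any orthonormal basis of $\mathcal A$ and the norm is that of the Euclidean space $\mathcal A\oplus\mathbb R^{m\times r}$.

## 4. Main Theoretical Results

We begin with the upper bound. The first lemma concerns the preconditioner, and the second concerns one epoch.

**Lemma 4.1.** *For a suitable $n_0=\mathcal O\big(r+\log\frac{\log4\kappa}{\varepsilon}\big)$, with probability at least $1-\varepsilon/2$, Algorithm 1 reaches Step 3 with $\mathbf S/6\preceq\mathbf P\preceq\mathbf S/2$. In that case*
$$\mathbf P\preceq\mathbf H\preceq3\sqrt\kappa\,\mathbf P,\qquad\mathbf Q\preceq6L\mathbf P,\qquad\mu\mathbf I\preceq6\mathbf P.\tag{9}$$

**Lemma 4.2.** *If (9) holds, an epoch from $x^0\in\mathrm{dom}\,\bar\varphi$ uses $\mathcal O(d)$ sketches and returns $\bar x$ with*
$$\mathbb E[F_y(\bar x)]-\min F_y\le\tfrac12\big(F_y(x^0)-\min F_y\big).$$

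These lemmas give the following theorem.

**Theorem 4.3.** *Under Assumptions 2.1 and 2.2,*
$$N^*(\varepsilon)\le C\,(d\Lambda+r^3)\log^2d\,\log\frac1\varepsilon .$$

We now turn to lower bounds. Even a perfectly conditioned problem costs a constant fraction of a full gradient when $r\le d/2$.

**Proposition 4.4.** *If $r<d$, then $N^*(\varepsilon)>(d-r)/3$. This holds already for $\mathbf M=\mu\mathbf I$ and $\varphi$ the indicator function of $\mathcal X$.*

*Remark 4.5.* Theorem 4.14 of Wang et al. (2024) states the contraction factor $1-\frac1{19r\kappa}$ for a Lyapunov function that dominates the squared distance to the solution. On the instances of Proposition 4.4 with $r=\mu=L=1$, that function has initial mean $\mathcal O(d^2)$. The stated factor would make $\mathcal O(\log d)$ sketches sufficient, which is impossible for large $d$. Their proof gives the factor $\max\{1-\frac1{19r\kappa},1-\frac1{2(d+2)}\}$ and then drops the second entry. Keeping it yields $\mathcal O((d+r\kappa)\log\frac1\varepsilon)$.

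The dependence on $\kappa$ needs two more lemmas. A typical measurement (7) has a fraction $\mathcal O(r/d)$ of its squared length in $\mathcal A$. However, an algorithm can combine exact answers so that $\mathbf G$ cancels, and it can place its queries at arbitrarily different scales. The first lemma shows that such strategies gain at most a logarithm.

**Lemma 4.6.** *There are constants $d_0$ and $C_1\ge1$ with the following property. Let $d\ge d_0$, $\log d\le s\le r\le d/2$ and $m\le N<mr/(20\log d)$. With probability at least $0.99$ over $w_1,\dots,w_N$, simultaneously for all $x_1,\dots,x_N\in\mathbb R^r$, the measurements (7) satisfy*
$$\ell\le C_1\frac{Nr\log d}{m}.$$

The second lemma shows that the blocks cannot all be inverted until a constant fraction of $\mathcal A$ is exposed.

**Lemma 4.7.** *There is a constant $\eta\in(0,1)$ with the following property. Let $s\ge15$. Suppose a randomized procedure makes a fixed number of adaptive linear measurements of $Z$ with $\mathbb E[\ell]\le ps^2/10$, and outputs matrices $\hat{\mathbf R}_1,\dots,\hat{\mathbf R}_p$. Then for some $i$,*
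$$\mathbb P\big(\|\mathbf A_i^{-1}-\hat{\mathbf R}_i\|_*>\eta s^{3/2}\big)>\eta .$$

Together, the lemmas show that inverting the blocks takes $\Omega(ds/\log d)$ sketches. We reduce this task to $\mathcal O(\log d)$ runs of an optimizer and obtain our main result.

**Theorem 4.8.** *Let $1\le r\le d/2$ and $\kappa\ge1$. Every sketching algorithm in the sense of Definition 2.3 that guarantees (2) has budget*
$$N\ge\frac{c\,d}{\log^2d}\,\min\Big\{r,\ 1+\Big(\frac{r\kappa}{d}\Big)^{1/4}\Big\}.$$
*This holds already when $\varphi$ is the indicator function of $\mathcal X$ and $\mathrm{rank}(\mathbf M-\mu\mathbf I)\le r$.*

Comparing the two theorems determines the complexity on low-dimensional subspaces.

**Corollary 4.9.** *Let $r\le d^{1/3}$. Up to factors polynomial in $\log d$ and $\log\frac1\varepsilon$,*
$$N^*(\varepsilon)\asymp\begin{cases}d,&\kappa\le d/r,\\ d^{3/4}(r\kappa)^{1/4},&d/r\le\kappa\le dr^3,\\ dr,&\kappa\ge dr^3.\end{cases}$$

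*Remark 4.10.* Take $\kappa=dr$ and ignore logarithms. The GSGD bound is $dr^2$. Both the accelerated rate $\sqrt{dr\kappa}$ and full reconstruction of $\bar f$ give $dr$. The optimum is $d\sqrt r$.

Since the hard Hessians are low-rank perturbations of $\mu\mathbf I$, Theorem 4.8 also limits trace-type rates.

**Corollary 4.11.** *Let $r=\lfloor d^{1/5}\rfloor$, $\kappa=d^{8/5}$, and let $\varphi$ be the indicator function of $\mathcal X$. A sketching algorithm needs $\Omega(d^{6/5}/\log^2d)$ sketches to guarantee (2), even under the promise $\mathrm{tr}(\mathbf M^{1/2})\le2d\sqrt\mu$.*

*Remark 4.12.* For the same Hessians and $\varphi=0$, the rate of Yue et al. (2023, Theorem 3) is $\mathcal O(d\log\frac d\varepsilon)$. Thus, for methods that keep their queries feasible, a subspace constraint can make Gaussian sketching polynomially slower.

## 5. Conclusion and Future Work

For quadratics on a subspace of dimension $r\le d^{1/3}$, with queries in that subspace, we determined the complexity of Gaussian sketching up to logarithms for every condition number. The rate of GSGD can be improved to a fourth root of $\kappa$, and no further until full reconstruction becomes cheaper.

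Three questions remain open. For $r>d^{1/3}$, the additive $r^3$ can separate our two bounds. For non-quadratic $f$ the lower bound still applies, but our preconditioner relies on a constant Hessian. Finally, our lower bound does not cover algorithms that query $\nabla f$ outside $\mathcal X$.

## A. Several Useful Lemmas

We use the following published facts.

**Lemma A.1.**

(a) (Brascamp & Lieb, 1976; Ledoux, 2001.) *Let $\xi$ have a log-concave density with respect to the standard Gaussian measure. Then $\mathrm{Cov}(\xi)\preceq\mathbf I$, and $\mathbb P(g(\xi)>\mathbb Eg(\xi)+t)\le e^{-t^2/2}$ for every 1-Lipschitz $g$. If $\xi$ is standard Gaussian, then also $\mathbb P(g(\xi)<\mathrm{median}\,g(\xi)-t)\le e^{-t^2/2}$.*

(b) (Vershynin, 2018.) *An $a\times b$ standard Gaussian matrix has norm above $\sqrt a+\sqrt b+t$ with probability at most $e^{-t^2/2}$. There is a set of at most $9^a$ unit vectors $y\in\mathbb R^a$ such that $\|\mathbf X\|\le2\max_y|y^\top\mathbf Xy|$ for all symmetric $\mathbf X$. For independent standard Gaussians $g_l$,*
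$$\mathbb P\Big(\Big|\sum_l\beta_l(g_l^2-1)\Big|>t\Big)\le2\exp\big(-c\min\{t^2/\|\beta\|^2,\ t/\|\beta\|_\infty\}\big).$$

(c) (Tropp, 2012, Theorem 1.4.) *Let $\mathbf X_i\preceq\mathbf I$ be independent, centered, symmetric $N\times N$ matrices with $\|\sum_i\mathbb E\mathbf X_i^2\|\le v$. Then $\mathbb P(\lambda_{\max}(\sum_i\mathbf X_i)\ge t)\le N\exp\big(-\frac{t^2}{2v+2t/3}\big)$.*

The next lemma collects the properties of one block.

**Lemma A.2.** *Let $s\ge15$ and $\mathbf A\sim\pi_s$. For $0\le k<s$, let $\mathbf A^{(k)}$ be $\mathbf A$ with its first $k$ rows and columns deleted. Then:*

(a) $\mathbb E\|\mathbf A-\mathbb E\mathbf A\|_F^2\le\frac{s(s+1)}2-\frac{s^2}5$;

(b) $\big(\mathbb E[(\mathrm{tr}\,(\mathbf A^{(k)})^{-1})^2]\big)^{1/2}\le\frac{2s^{3/2}}{k+6}$;

(c) $\mathbb P(\|\mathbf A\|>8\sqrt s)\le e^{-2s}$ *and* $(\mathbb E\|\mathbf A\|^4)^{1/4}\le C\sqrt s$.

*Proof.* For a vector field $V$ on the positive definite cone, integration by parts gives
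$$\mathbb E[\mathrm{div}\,V]=\mathbb E\langle V,\mathbf A-4\mathbf A^{-1}\rangle.\tag{10}$$
Up to polynomial factors in $\|\mathbf A\|$, the fields below are $\mathcal O(1+\|\mathbf A^{-1}\|^2)$ and their derivatives are $\mathcal O(1+\|\mathbf A^{-1}\|^3)$. Since $\|\mathbf A^{-1}\|\le\|\mathbf A\|^{s-1}/\det\mathbf A$, the factor $\det(\mathbf A)^4$ makes all terms integrable and removes the boundary term.

(a) The fields $V=\mathbf A$ and $V=\mathbf A^2$ have divergences $s(s+1)/2$ and $(s+1)\mathrm{tr}\,\mathbf A$. By (10),
$$\mathbb E\,\mathrm{tr}\,\mathbf A^2=\frac{s(s+9)}2,\qquad\mathbb E\,\mathrm{tr}\,\mathbf A^3=(s+5)\,\mathbb E\,\mathrm{tr}\,\mathbf A .$$
Cauchy–Schwarz gives $(\mathbb E\,\mathrm{tr}\,\mathbf A^2)^2\le\mathbb E\,\mathrm{tr}\,\mathbf A\cdot\mathbb E\,\mathrm{tr}\,\mathbf A^3$. By rotation invariance $\mathbb E\mathbf A$ is a multiple of $\mathbf I$, so
$$\|\mathbb E\mathbf A\|_F^2=\frac{(\mathbb E\,\mathrm{tr}\,\mathbf A)^2}s\ge\frac{s(s+9)^2}{4(s+5)}\ge\frac{s(s+13)}4 .$$
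The variance is therefore at most $s(s+5)/4$, which proves (a) for $s\ge15$. We also record that $\mathbb E(\mathrm{tr}\,\mathbf A)^2\le s\,\mathbb E\,\mathrm{tr}\,\mathbf A^2\le s^3$.

(b) Put $\mathbf K=\mathbf A^{(k)}$ and $Y=\mathrm{tr}\,\mathbf K^{-1}$, and write
$$\mathbf A=\begin{pmatrix}\mathbf A_0&\mathbf B^\top\\ \mathbf B&\mathbf K\end{pmatrix},\qquad V_0=\begin{pmatrix}0&\frac12\mathbf B^\top\mathbf K^{-1}\\ \frac12\mathbf K^{-1}\mathbf B&\mathbf I\end{pmatrix}.$$
Then $\mathrm{div}\,V_0=kY/2$. The Schur complement $\mathbf A_0-\mathbf B^\top\mathbf K^{-1}\mathbf B$ has zero derivative along $V_0$. Differentiating $\log\det\mathbf A$ therefore gives $\langle V_0,\mathbf A^{-1}\rangle=Y$. Moreover,
$$\langle V_0,\mathbf A\rangle=\mathrm{tr}\,\mathbf K+\mathrm{tr}(\mathbf B^\top\mathbf K^{-1}\mathbf B)\le\mathrm{tr}\,\mathbf A,$$
and the derivative of $Y$ along $V_0$ is $-\mathrm{tr}\,\mathbf K^{-2}\ge-Y^2$. Applying (10) to $V=YV_0$ yields
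$$(3+k/2)\,\mathbb EY^2\le\mathbb E[Y\,\mathrm{tr}\,\mathbf A]\le s^{3/2}(\mathbb EY^2)^{1/2}.$$

(c) For a unit vector $y$, the function $y^\top\mathbf Ay$ is 1-Lipschitz with mean at most $\sqrt s$. Lemma A.1(a,b) gives $\mathbb P(\|\mathbf A\|>2\sqrt s+2t)\le9^se^{-t^2/2}$. Take $t=3\sqrt s$ for the first claim, and integrate for the second. □

Call a tuple $y=(y_1,\dots,y_N)$ of unit vectors in $\mathbb R^r$ *$\tau$-spread* if $\sum_ty_ty_t^\top\preceq\tau\mathbf I$. Define
$$\Gamma_y:\mathbb R^N\to\mathbb R^{m\times r},\qquad\Gamma_ya=\sum_ta_tv_ty_t^\top.$$
A tuple chosen after seeing the $v_t$ may make $\Gamma_y$ singular. The next lemma limits the number of small singular values it can create.

**Lemma A.3.** *Let $d$ be sufficiently large, $r\le d/2$, $\tau=m/(20\log d)$ and $m\le N<\tau r$. Put $j=\lceil100Nr\log d/m\rceil$. With probability at least $0.995$ over $v_1,\dots,v_N$, for every $\tau$-spread $y$, the matrix $\Gamma_y^*\Gamma_y$ has fewer than $j$ eigenvalues below $m/16$.*

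*Proof.* We may assume $j\le N$. Let $\mathbf V\in\mathbb R^{m\times N}$ have columns $v_t$.

*A fixed tuple.* Fix a $\tau$-spread $y$ and let $\mathbf X$ be its Gram matrix. Let $\mathbf D_i$ be the diagonal matrix formed from row $i$ of $\mathbf V$. Then $\Gamma_y^*\Gamma_y=\sum_{i=1}^m\mathbf D_i\mathbf X\mathbf D_i$. The summands are independent and positive semidefinite, with mean $\mathbf I$. The matrix $\mathbb E(\mathbf D_i\mathbf X\mathbf D_i)^2$ is diagonal, with entries $\sum_{t'}\langle y_t,y_{t'}\rangle^2+2\le\tau+2$. Apply Lemma A.1(c) to $\mathbf I-\mathbf D_i\mathbf X\mathbf D_i$. Since $N\le d^2$ and $d$ is large,
$$\mathbb P\big(\lambda_{\min}(\Gamma_y^*\Gamma_y)\le m/2\big)\le Ne^{-m/(8\tau+10)}<\tfrac12.\tag{11}$$

*Concentration.* Let $\Phi_y(\mathbf V)$ be the square root of the sum of the $j$ smallest eigenvalues of $\Gamma_y^*\Gamma_y$. Equivalently,
$$\Phi_y(\mathbf V)=\min_{a^1,\dots,a^j\text{ orthonormal}}\Big(\sum_{i=1}^j\|\Gamma_ya^i\|_F^2\Big)^{1/2}.$$
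Each expression under the minimum is a seminorm in $\mathbf V$. It is bounded by the Hilbert–Schmidt norm of $\Gamma_y$, which equals $\|\mathbf V\|_F$. Thus $\Phi_y$ is 1-Lipschitz. By (11) its median is at least $\sqrt{jm/2}$, so Lemma A.1(a) gives
$$\mathbb P\big(\Phi_y<\tfrac12\sqrt{jm}\big)\le e^{-jm/50}\le d^{-2Nr}.$$

*All tuples.* Put $\delta=\frac1{12}\sqrt{m/N}$. In the metric $\max_t\|y_t-y_t'\|$, the set of $\tau$-spread tuples contains a $\delta$-net of size at most $(3/\delta)^{Nr}\le d^{Nr}$. Except with probability $d^{-Nr}+e^{-N/2}$, we have $\Phi_y\ge\frac12\sqrt{jm}$ on the net and $\|\mathbf V\|\le3\sqrt N$.

Tuples at distance at most $\delta$ then satisfy $\|\Gamma_y-\Gamma_{y'}\|\le\delta\|\mathbf V\|\le\frac14\sqrt m$. Hence $\Phi_y\ge\frac14\sqrt{jm}$ for every $\tau$-spread $y$, and the $j$-th smallest eigenvalue is at least $m/16$. □

Query points need not be spread. The last lemma makes them so by shrinking only a few directions.

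**Lemma A.4.** *Let $\tau>1$ and $r\le N<\tau r$. Suppose that any $r$ of $x_1,\dots,x_N\in\mathbb R^r$ are linearly independent. Then there is $0\prec\mathbf B\preceq\mathbf I$ with $\mathrm{rank}(\mathbf I-\mathbf B)\le N/\tau$ such that the vectors $y_t=\mathbf B^{1/2}x_t/\|\mathbf B^{1/2}x_t\|$ are $\tau$-spread.*

*Proof.* We minimize
$$\Psi(\mathbf B)=\sum_t\log(x_t^\top\mathbf Bx_t)-\tau\log\det\mathbf B$$
over $0\prec\mathbf B\preceq\mathbf I$, and first check that the minimum is attained.

Choose $\delta>0$ such that every matrix with at most $r$ distinct columns from the $x_t$ has least singular value above $\delta\sqrt r$. Let $\beta_1\ge\dots\ge\beta_r$ be the eigenvalues of $\mathbf B$. A vector $x$ with $x^\top\mathbf Bx<\delta^2\beta_{r+1-i}$ lies within $\delta$ of the span of the last $i-1$ eigenvectors. By the choice of $\delta$, at most $i-1$ of the $x_t$ can do so. Thus the $i$-th smallest of the numbers $x_t^\top\mathbf Bx_t$ is at least $\delta^2\beta_{r+1-i}$ for $i\le r$, and the others are at least $\delta^2\beta_1$. It follows that
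$$\Psi(\mathbf B)\ge2N\log\delta+(\tau r-N)\log\frac1{\beta_1}+(\tau-1)\sum_i\log\frac{\beta_1}{\beta_i}.$$
The right side tends to infinity as $\beta_r\to0$, so a minimizer $\mathbf B$ exists.

The gradient at $\mathbf B$ is $\nabla\Psi=\mathbf B^{-1/2}(\sum_ty_ty_t^\top-\tau\mathbf I)\mathbf B^{-1/2}$. Every negative semidefinite direction is feasible, so $\nabla\Psi\preceq0$. This says that $y$ is $\tau$-spread.

The direction $\mathbf I-\mathbf B\succeq0$ is also feasible. Hence $\langle\nabla\Psi,\mathbf I-\mathbf B\rangle\ge0$, which forces $\nabla\Psi$ to vanish on $\mathrm{Range}(\mathbf I-\mathbf B)$. This subspace is invariant under $\mathbf B^{1/2}$, so $\sum_ty_ty_t^\top$ equals $\tau\mathbf I$ on it. Taking traces gives $\tau\,\mathrm{rank}(\mathbf I-\mathbf B)\le N$. □

## B. Proof of Important Lemmas

### B.1. Proof of Lemma 4.1

*Proof.* Initially $\tilde{\mathbf P}\succeq\mathbf S$. Condition on the start of a round in which this holds, and let $\tilde{\mathbf S}=\tilde{\mathbf P}^{-1/2}\mathbf S\tilde{\mathbf P}^{-1/2}\preceq\mathbf I$. By polarization, $\mathbb E\hat{\mathbf S}=\tilde{\mathbf S}$. Each sample differs from its mean by $(x^\top\mathbf Qx/L)(g^2-1)$, where $g$ is standard Gaussian and $x^\top\mathbf Qx/L\le1$.

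For a unit vector $y$, it follows that $y^\top(\hat{\mathbf S}-\tilde{\mathbf S})y=\sum_l\beta_l(g_l^2-1)$ with $\|\beta\|_\infty\le1/n_0$ and $\|\beta\|^2\le4/n_0$. By Lemma A.1(b), $\|\hat{\mathbf S}-\tilde{\mathbf S}\|\le1/4$ except with probability $2\cdot9^re^{-cn_0}$. In that case
$$\mathbf S\preceq\tilde{\mathbf P}_{\rm new}\preceq\mathbf S+\tfrac12\tilde{\mathbf P}.$$

For $n_0$ of the stated order, all rounds succeed with probability at least $1-\varepsilon/2$. The final matrix then satisfies $\mathbf S\preceq\tilde{\mathbf P}\preceq2\mathbf S+\mu\mathbf I\preceq3\mathbf S$. The inequalities (9) follow from (3) and the definition of $\mathbf S$. □

### B.2. Proof of Lemma 4.2

*Proof.* The epoch uses $d+n=\mathcal O(d)$ sketches. Let $x^y$ minimize $F_y$, and put $\Delta_t=F_y(x^t)-F_y(x^y)$. Strong convexity gives $\|x^t-x^y\|_{\mathbf P}^2\le2\Delta_t/\sigma$.

Condition on $x^t$. Let $e=\mathbf M\mathbf U(x^t-x^0)$ and $\xi=g^t-\nabla\bar f(x^t)=\mathbf U^\top(ww^\top-\mathbf I)e$. Then $\mathbb E\xi=0$ and
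$$\mathbb E\|\xi\|^2=r\|e\|^2+\|\mathbf U^\top e\|^2\le2r\|x^t-x^0\|_{\mathbf Q}^2.$$
Using (9) and $\sigma^2\ge r\kappa/d$, we obtain
$$\mathbb E\|\xi\|_{\mathbf P^{-1}}^2\le72r\kappa\|x^t-x^0\|_{\mathbf P}^2\le\frac{288r\kappa}\sigma(\Delta_t+\Delta_0)\le\frac\gamma8(\Delta_t+\Delta_0).\tag{12}$$

Since $\mathbf H\preceq3\sqrt\kappa\,\mathbf P\preceq\frac\gamma2\mathbf P$, smoothness and convexity give
$$\bar f(x^{t+1})-\bar f(x^y)\le\langle\nabla\bar f(x^t),x^{t+1}-x^y\rangle+\frac\gamma4\|x^{t+1}-x^t\|_{\mathbf P}^2 .$$
The objective in (4) is $\gamma$-strongly convex in the $\mathbf P$-norm. Comparing its values at $x^{t+1}$ and $x^y$, and adding the last inequality, gives
$$\Delta_{t+1}\le\frac\gamma2\big(\|x^t-x^y\|_{\mathbf P}^2-\|x^{t+1}-x^y\|_{\mathbf P}^2\big)-\langle\xi,x^{t+1}-x^y\rangle-\frac\gamma4\|x^{t+1}-x^t\|_{\mathbf P}^2 .$$
The last two terms are at most $-\langle\xi,x^t-x^y\rangle+\|\xi\|_{\mathbf P^{-1}}^2/\gamma$. Take expectations, apply (12) and sum over $t$:
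$$\sum_{t=1}^n\mathbb E\Delta_t\le\frac\gamma\sigma\Delta_0+\frac18\sum_{t=0}^{n-1}(\mathbb E\Delta_t+\Delta_0).$$
Because $\gamma/\sigma=n/8$, this gives $\frac1n\sum_{t=1}^n\mathbb E\Delta_t\le\frac{2n+1}{7n}\Delta_0\le\frac12\Delta_0$. Convexity of $F_y$ completes the proof. □

### B.3. Proof of Lemma 4.6

*Proof.* Take $\tau$ and $j$ from Lemma A.3, and let $u_t^{(i)}\in\mathbb R^s$ be block $i$ of $u_t$. We have $\|u_t^{(i)}\|\le4\sqrt s$ for all $t,i$, except with probability $Npe^{-9s/2}\le d^{-3/2}$. Fix directions for which this bound and the conclusion of Lemma A.3 both hold. The rest of the proof is deterministic.

For any fixed vector $e$,
$$\|\Pi e\|^2=\sup_{a\in\mathbb R^N}\Big\{2\Big\langle e,\sum_ta_tq_t\Big\rangle-\Big\|\sum_ta_tq_t\Big\|^2\Big\}.$$
Thus $\ell$ is lower semicontinuous in $(x_1,\dots,x_N)$. It therefore suffices to treat the dense set of tuples in which any $r$ vectors are independent.

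Take $\mathbf B$ and $y$ from Lemma A.4. Rescaling the $x_t$ does not change $\Pi$, so assume $y_t=\mathbf B^{1/2}x_t$. Let $x_t'$ be the projection of $x_t$ onto $\ker(\mathbf I-\mathbf B)$. It is also the projection of $y_t$, so $\|x_t'\|\le1$.

For $\mathbf E\in\mathcal A$, let $T\mathbf E=(u_t^\top\mathbf Ex_t)_{t\le N}$. Let $\mathcal A'$ be the subspace of all $\mathbf E\in\mathcal A$ such that

- $\mathbf E$ vanishes on $\mathrm{Range}(\mathbf I-\mathbf B)$, and
- $T\mathbf E$ is orthogonal to all eigenvectors of $\Gamma_y^*\Gamma_y$ with eigenvalue below $m/16$.

The codimension of $\mathcal A'$ in $\mathcal A$ is at most $rN/\tau+j$.

We now show that a change of $\mathbf A$ along $\mathcal A'$ can be hidden by a small change of $\mathbf G$. For $\mathbf E\in\mathcal A'$, the second condition provides $\mathbf Y\in\mathbb R^{m\times r}$ with $\Gamma_y^*\mathbf Y=T\mathbf E$ and $\|\mathbf Y\|_F^2\le16\|T\mathbf E\|^2/m$. Put $\mathbf Y'=\mathbf Y\mathbf B^{1/2}/\rho$. Then for all $t$,
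$$\rho\,v_t^\top\mathbf Y'x_t=v_t^\top\mathbf Yy_t=u_t^\top\mathbf Ex_t .$$
Hence $\Pi(\mathbf E,0)=\Pi(0,\mathbf Y')$. Using $\mathbf B\preceq\mathbf I$ and the first condition,
$$\|\Pi(\mathbf E,0)\|^2\le\|\mathbf Y'\|_F^2\le\frac{16}{\rho^2m}\sum_t(u_t^\top\mathbf Ex_t')^2 .$$

For each $t$, Bessel's inequality bounds the sum of $(u_t^\top\mathbf Ex_t')^2$ over an orthonormal basis of $\mathcal A'$ by $\sum_i\|u_t^{(i)}\|^2\|x_t'^{(i)}\|^2\le16s$. Complete this basis to one of $\mathcal A$. Each added vector contributes at most 1 to (8). Since $\rho^2=s/r$,
$$\ell\le\frac{rN}\tau+j+\frac{256Nr}m\le C_1\frac{Nr\log d}m.\qquad\square$$

### B.4. Proof of Lemma 4.7

*Proof.* Let $\mathcal T$ consist of the procedure's randomness and all answers. It determines $\Pi$ and the affine space $\mathcal Z$ of points consistent with the answers.

If $Z$ were standard Gaussian, induction on the measurements would show that its conditional density on $\mathcal Z$ is proportional to $e^{-\|Z\|^2/2}$. By Bayes' rule, the actual conditional density on $\mathcal Z$ is proportional to
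$$e^{-\|Z\|^2/2}\prod_i\det(\mathbf A_i)^4\,\mathbf 1\{\mathbf A_i\succ0\}.$$
The product is log-concave and continuously differentiable. Let $\bar Z=(\bar{\mathbf A},\bar{\mathbf G})$ and $\Sigma$ be the conditional mean and covariance. Lemma A.1(a) gives $\Sigma\preceq\mathbf I-\Pi$.

Integrate by parts on $\mathcal Z$ with the field $Z-\bar Z$, whose divergence is $\mathrm{tr}(\mathbf I-\Pi)$. This gives
$$4\sum_i\mathbb E\big[\langle\bar{\mathbf A}_i-\mathbf A_i,\mathbf A_i^{-1}\rangle\mid\mathcal T\big]=\mathrm{tr}(\mathbf I-\Pi-\Sigma).$$
The operator on the right is positive semidefinite. Its trace is therefore at least its trace over $\mathcal A$, which is
$$\frac{ps(s+1)}2-\ell-\mathbb E\big[\|\mathbf A-\bar{\mathbf A}\|_F^2\mid\mathcal T\big].$$
Conditioning does not increase expected variance. By Lemma A.2(a), the expectation of the last display is at least $ps^2/5-ps^2/10$. Hence some block $i$ satisfies
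$$\mathbb E\langle\bar{\mathbf A}_i-\mathbf A_i,\mathbf A_i^{-1}\rangle\ge s^2/40.\tag{13}$$

Suppose the conclusion of the lemma fails for this $i$. Let $Y=\mathrm{tr}\,\mathbf A_i^{-1}$ and $t=\eta^{-1/2}s^{3/2}$. By Lemma A.2(b), $\mathbb EY^2\le s^3$. The event
$$\mathcal B=\{\|\mathbf A_i^{-1}-\hat{\mathbf R}_i\|_*>\eta s^{3/2}\}\cup\{Y>t\}$$
therefore has probability at most $2\eta$. Let $\mathbf R'=\hat{\mathbf R}_i$ if $\|\hat{\mathbf R}_i\|_*\le2t$, and $\mathbf R'=0$ otherwise. Then
$$\|\mathbf A_i^{-1}-\mathbf R'\|_*\le\eta s^{3/2}+(Y+2t)\mathbf 1_{\mathcal B}.$$
By Hölder's inequality, the right side has $L^{4/3}$ norm at most $6\eta^{1/4}s^{3/2}$.

The matrix $\mathbf R'$ is bounded and determined by $\mathcal T$, so subtracting it from $\mathbf A_i^{-1}$ does not change (13). By Lemma A.2(c) and Jensen's inequality, $\|\bar{\mathbf A}_i-\mathbf A_i\|$ has $L^4$ norm at most $C\sqrt s$. Another application of Hölder's inequality gives $s^2/40\le C\eta^{1/4}s^2$. This is false for a small enough constant $\eta$. □

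## C. Proof of Main Theorems

### C.1. Proof of Theorem 4.3

*Proof.* If $\Lambda=r$, recover the gradients at $z_0$ and at each $z_0+\mathbf Ue_i$. These $(r+1)d$ sketches determine $\bar f$ up to a constant, so (1) can be solved exactly.

Otherwise $\kappa\le dr^3$ and $\sqrt\sigma\le\Lambda$, and we run Algorithm 1. It uses
$$\mathcal O(r^2n_0\log2\kappa+KJd)=\mathcal O\Big((r^3+d\Lambda)\log^2d\,\log\frac1\varepsilon\Big)$$
sketches. Condition on a matrix $\mathbf P$ satisfying (9). All norms below are $\mathbf P$-norms. In this norm $\bar F$ is 1-strongly convex and $F_y$ is $(\sigma+1)$-strongly convex.

Let $x^*$ minimize $\bar F$, and define the Lyapunov function
$$\mathcal E_k=\bar F(x_k)-F^*+\tfrac18\|\zeta_k-x^*\|^2 .$$
Let $x^y$ minimize $F_{y_k}$, and put $\delta_k=F_{y_k}(x_{k+1})-F_{y_k}(x^y)$. For any $x$, Young's inequality and strong convexity give
$$\frac\sigma2\|x-x_{k+1}\|^2\le\frac{\sigma+1}2\|x-x^y\|^2+\frac{\sigma(\sigma+1)}2\|x^y-x_{k+1}\|^2\le F_{y_k}(x)-F_{y_k}(x^y)+\sigma\delta_k .$$
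Therefore
$$\bar F(x_{k+1})+\frac\sigma2\|x-x_{k+1}\|^2\le\bar F(x)+\frac\sigma2\|x-y_k\|^2+(\sigma+1)\delta_k.\tag{14}$$

Take $x=(1-\theta)x_k+\theta x^*$. Then $x-x_{k+1}=\theta(x^*-\zeta_{k+1})$, and
$$\|x-y_k\|^2\le\theta^2\big((1-\theta)\|\zeta_k-x^*\|^2+\theta\|x_k-x^*\|^2\big),$$
$$\bar F(x)-F^*\le(1-\theta)(\bar F(x_k)-F^*)-\tfrac12\theta(1-\theta)\|x_k-x^*\|^2 .$$
Since $\sigma\theta^2=1/4$ and $\theta\le1/2$, inequality (14) yields
$$\mathcal E_{k+1}\le(1-\theta)\mathcal E_k+(\sigma+1)\delta_k.$$

The epochs start from the gap
$$F_{y_k}(x_k)-F_{y_k}(x^y)\le\bar F(x_k)-F^*+\tfrac18\|\zeta_k-x_k\|^2\le2\mathcal E_k .$$
By Lemma 4.2 and the choice of $J$, we have $(\sigma+1)\mathbb E\delta_k\le\frac\theta2\mathbb E\mathcal E_k$. Also $\mathcal E_0\le\frac54(F(z_0)-F^*)$. Hence
$$\mathbb E\mathcal E_K\le(1-\theta/2)^K\mathcal E_0\le\tfrac\varepsilon2(F(z_0)-F^*).$$
The preconditioner fails with probability at most $\varepsilon/2$, and the output is never worse than $z_0$. This proves (2). □

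### C.2. Proof of Proposition 4.4

*Proof.* Scale so that $\mu=1$. Take $\mathbf M=\mathbf I$ and $b=(\xi e_1,10g)$, where $\xi$ is a uniform sign and $g\sim N(0,\mathbf I_m)$. The ratio of the final gap to the initial gap for an output $(\hat x,0)$ is $\|\hat x-\xi e_1\|^2$. With no sketches its mean is at least 1, so let $1\le N\le m/3$.

Let $a\in\mathbb R^N$ list the first coordinates of the $u_t$, and let $\mathbf V$ have columns $v_t$. Up to sign and known terms, the answers are $\xi a+10\mathbf V^\top g$, whatever the query points are. Given the directions, the Kullback–Leibler divergence between the laws for $\xi=1$ and $\xi=-1$ is $a^\top(\mathbf V^\top\mathbf V)^{-1}a/50$.

The inverse Wishart formula $\mathbb E(\mathbf V^\top\mathbf V)^{-1}=\mathbf I/(m-N-1)$ shows that this divergence has mean at most $1/50$. By Pinsker's inequality, the mean total variation distance is at most $0.1$. Since $\frac12(\|\hat x-e_1\|^2+\|\hat x+e_1\|^2)\ge1$, we get $\mathbb E\|\hat x-\xi e_1\|^2\ge0.9$. Thus (2) fails for some $b$. □

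### C.3. Proof of Theorem 4.8

*Proof.* Take $\eta$ from Lemma 4.7, and set
$$k=\lceil24/\eta^2\rceil,\qquad s=\Big\lfloor\min\Big\{r,\Big(\frac{r\kappa}{16k^2d}\Big)^{1/4}\Big\}\Big\rfloor .$$
Then $\Lambda\le C(s+1)$. Let $C_2$ be a large constant. If $s<C_2\log^2d$, the theorem follows from Proposition 4.4. Assume from now on that $s\ge C_2\log^2d$. In particular, $s$ and $d$ exceed any constant we need.

*The instance is admissible.* Multiplying $f$ by a known constant does not change the problem, so assume $\mu=s^{-3/2}/k$. Note that $1/\mu\le d^2$. Draw $\mathbf M$ from (6). By Lemmas A.1(b) and A.2(c), the event
$$\mathcal G=\{\|\mathbf A\|\le8\sqrt s,\ \|\mathbf G\|\le3\sqrt d\}$$
has probability at least $1-2/d$. The second term of (6) has norm at most $\|\mathbf A\|+\mu+\rho^2\|\mathbf G\|^2/\mu$. Hence, on $\mathcal G$,
$$\|\mathbf M\|/\mu\le2+8ks^2+9k^2s^4d/r\le16k^2s^4d/r\le\kappa .$$

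*An optimizer finds $k$ columns of each inverse.* Suppose an algorithm with budget $N$ guarantees (2). Translating $f$ changes only its linear and constant terms, so the algorithm can be restarted from its own output. After $q=\lceil40\log_2d\rceil$ runs on an admissible instance, the expected gap is at most $d^{-40}$ times the initial gap.

Do this for $l=1,\dots,k$ with $b=(b_l,0)$, where $b_l$ equals $e_l$ in each of the $p$ blocks and is zero elsewhere. On $\mathcal X$ the objective is $\frac12x^\top(\mathbf A+2\mu\mathbf I)x-b_l^\top x$. Block $i$ of its minimizer is $\mathbf R_ie_l$, where $\mathbf R_i=(\mathbf A_i+2\mu\mathbf I)^{-1}$. The initial gap is at most $p/(4\mu)$, and the gap at any point is at least $\mu$ times its squared distance to the minimizer.

Let $\mathbf E=(e_1,\dots,e_k)\in\mathbb R^{s\times k}$, and collect block $i$ of the $k$ outputs in $\hat{\mathbf X}_i\in\mathbb R^{s\times k}$. For every $Z$ in $\mathcal G$,
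$$\mathbb E\Big[\sum_i\|\hat{\mathbf X}_i-\mathbf R_i\mathbf E\|_F^2\ \Big|\ Z\Big]\le\frac{kp}{4\mu^2}\,d^{-40}\le d^{-34}.$$
By Markov's inequality, with probability at least $1-3/d$ the event $\mathcal G$ holds and $\|\hat{\mathbf X}_i-\mathbf R_i\mathbf E\|\le d^{-16}$ for all $i$.

*These columns approximate the whole inverse.* Consider the Nyström map $\mathcal N(\mathbf X)=\mathbf X(\mathbf E^\top\mathbf X)^{-1}\mathbf X^\top$, defined as zero when the inverse does not exist. Output $\hat{\mathbf R}_i=\mathcal N(\hat{\mathbf X}_i)$. On the event just described, $\|\mathbf R_i\mathbf E\|\le d^2$ and $\|(\mathbf E^\top\mathbf R_i\mathbf E)^{-1}\|\le\|\mathbf A_i\|+2\mu\le d$. Perturbing the three factors of $\mathcal N$ in turn gives
$$\|\hat{\mathbf R}_i-\mathcal N(\mathbf R_i\mathbf E)\|_*\le s\cdot Cd^6\cdot d^{-16}\le\eta s^{3/2}/3 .$$

The block inversion formula gives $\mathbf R_i-\mathcal N(\mathbf R_i\mathbf E)=\mathrm{diag}\big(0,(\mathbf A_i^{(k)}+2\mu\mathbf I)^{-1}\big)$. Also $\|\mathbf A_i^{-1}-\mathbf R_i\|_*\le2\mu(\mathrm{tr}\,\mathbf A_i^{-1})^2$. By Lemma A.2(b),
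$$\mathbb E\|\mathbf R_i-\mathcal N(\mathbf R_i\mathbf E)\|_*\le\frac{2s^{3/2}}k,\qquad\mathbb E\|\mathbf A_i^{-1}-\mathbf R_i\|_*\le\frac{2s^{3/2}}k .$$
Each of these two norms exceeds $\eta s^{3/2}/3$ with probability at most $6/(k\eta)\le\eta/4$. Consequently, for every $i$,
$$\mathbb P\big(\|\mathbf A_i^{-1}-\hat{\mathbf R}_i\|_*>\eta s^{3/2}\big)\le\frac\eta2+\frac3d\le\eta.\tag{15}$$

*Counting sketches.* The procedure makes $kqN$ measurements of the form (7), whether or not $\mathcal G$ holds. We regard the directions as part of its randomness. Put $N_1=\lfloor ms/(40C_1\log d)\rfloor$, so that $m\le N_1<mr/(20\log d)$.

If $kqN\le N_1$, pad the procedure to $N_1$ measurements by querying $x_t=0$. We always have $\ell\le ps^2$ and $r\le2ps$. Lemma 4.6 therefore gives
$$\mathbb E[\ell]\le\frac{rs}{40}+0.01\,ps^2\le\frac{ps^2}{10}.$$
Now (15) contradicts Lemma 4.7. Hence $N>N_1/(kq)\ge c\,d\Lambda/\log^2d$. □

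## D. Proof of Main Corollaries

### D.1. Proof of Corollary 4.9

*Proof.* If $r^3\le d$ and $d\ge2$, then $r\le d/2$ and $r^3\le d\Lambda$. Theorems 4.3 and 4.8 give
$$\frac{c\,d\Lambda}{\log^2d}\le N^*(\varepsilon)\le C\,d\Lambda\log^2d\,\log\frac1\varepsilon .$$
The three cases correspond to $(r\kappa/d)^{1/4}$ lying below 1, between 1 and $r$, or above $r$. □

### D.2. Proof of Corollary 4.11

*Proof.* Here $r\kappa/d=rd^{3/5}\ge r^4$, so $\Lambda=r$. Every admissible $\mathbf M$ with $\mathrm{rank}(\mathbf M-\mu\mathbf I)\le r$ satisfies
$$\mathrm{tr}(\mathbf M^{1/2})\le(d+r\sqrt\kappa)\sqrt\mu\le2d\sqrt\mu.$$
The claim follows from Theorem 4.8. □
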